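# Three Rates for Active Learning to Rank from Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For binary classification over arbitrary distributions, active learning has two rates. Reaching error $2\nu+\mu$, where $\nu$ is the best error in the class, takes either $\mathrm{polylog}(1/\mu)$ labels or about $1/\mu$. In learning to rank, the instances are all the pairs of a pool of items, so their distribution is not arbitrary. We ask what this fact alone is worth when both the pool and the noise are adversarial.

We show that it creates exactly one new rate. For every class of rankings of finite VC dimension, the query complexity is polylogarithmic, $\widetilde\Theta(\mu^{-1/2})$ or $\widetilde\Theta(\mu^{-1})$. We characterize each case combinatorially, with and without noise. For linear ranking of $n$ items with $d\ge3$ features of $b$ bits each, we determine the query complexity to be
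$$\widetilde\Theta\big(\min\{n,\ d/\mu,\ b\,d^{3/2}/\sqrt\mu\}\big).$$
The upper bound comes from a new construction of smooth relative regret approximations, based on a multiscale version of the disagreement coefficient.

## 1 Introduction

An active learner pays only for the labels it requests, and one would like to know how much this can save. For arbitrary instance distributions, Hanneke and Yang (2015) give a dichotomy in terms of the *star number* of the class. If it is finite, error $2\nu+\mu$ costs $\mathrm{polylog}(1/\mu)$ labels. Otherwise it costs $\widetilde\Theta(1/\mu)$, as in passive learning. Hanneke (2025) finds the optimal leading term when the excess error is much smaller than $\nu$. In the range considered here, the star number term still dominates.

Ailon, Begleiter and Ezra (2011), henceforth ABE, introduced smooth relative regret approximations (SRRAs) and applied them to learning to rank from pairwise preferences. Improving on Ailon (2012), they rank $n$ items almost optimally with $\widetilde O(n)$ queries. They also consider permutations induced by linear functions of $d$ features. There they bound the disagreement coefficient of Hanneke (2007) by $O(n)$, which gives $\widetilde O(nd)$ queries.

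That bound on the coefficient ignores the features. It uses only the fact that an item cannot move far without inverting many pairs. This suggests a question: *for which classes of rankings does the pair structure alone force a small disagreement coefficient, on every pool, however large?*

The answer depends on two special kinds of stars, which we call *centered* and *rigid* (Definition 6). Theorem 7 shows that every class of finite VC dimension falls in exactly one row of the following table.

| Arbitrarily large stars | Noiseless | Adversarial noise | Example on the line |
|---|---|---|---|
| neither centered nor rigid ones | polylog | polylog | distance from an ideal point |
| centered ones, but no rigid ones | polylog | $\widetilde\Theta(\mu^{-1/2})$ | the same, with an outside option |
| rigid ones, but none that are also centered | $\widetilde\Theta(\mu^{-1/2})$ | $\widetilde\Theta(\mu^{-1/2})$ | asymmetric distance from an ideal point |
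| ones that are both centered and rigid | $\widetilde\Theta(\mu^{-1})$ | $\widetilde\Theta(\mu^{-1})$ | cubic polynomial scores |

Linear ranking with three or more real features lies in the last row. With $b$-bit features, however, it has a square-root rate on every pool, and Theorem 11 gives the tight dependence on $n,d,b$ and $\mu$. To our knowledge, the best earlier worst-case bound was $\widetilde O(\min\{n,d/\mu\})$, obtained by giving up either the features or the choice of queries. For $d=3$, $b=O(\log n)$ and $\mu=\nu=1/n$, we improve $\widetilde O(n)$ to $\widetilde O(\sqrt n)$.

The closest earlier work is that of Kane, Lovett, Moran and Zhang (2017), henceforth KLMZ, on noiseless *classification* aided by comparisons. Their inference dimension is essentially the size of our largest centered rigid star, and in their problem it yields two rates. We borrow their pigeonhole lemma and their inference argument, and our lower bound for linear ranking elaborates on their three-dimensional example. Hopkins et al. (2020) extend their results to Massart and Tsybakov noise. Jamieson and Nowak (2011) study geometric rankings in the average case.

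Relating disagreement regions to what a random sample determines goes back to Wiener et al. (2015), and in geometry to Clarkson and Shor (1989). Other refinements of the disagreement coefficient are due to Zhang and Chaudhuri (2014) and Katz-Samuels et al. (2021).

Section 2 fixes notation, and Section 3 gives the SRRA construction. Section 4 proves the classification, and Section 5 treats linear ranking. Section 6 contains the examples and the noiseless linear case. We count queries only and make no claim about running time.

## 2 Definitions and Notation

Let $\mathcal X$ be a finite set with the uniform measure $P$, let $Y:\mathcal X\to\{0,1\}$ be an unknown labeling, and let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. Write
$$\mathrm{dist}(g,h)=P(g\ne h),\qquad \mathrm{err}(h)=P(h\ne Y),\qquad \nu=\min_{h\in\mathcal C}\mathrm{err}(h).$$
The ball $B(h,r)$ consists of all $g\in\mathcal C$ with $\mathrm{dist}(g,h)\le r$. The region $\mathrm{DIS}(A)$ is the set of instances on which the hypotheses in $A$ are not unanimous.

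Logarithms are binary. We put $H=\lceil\log|\mathcal C|\rceil$ and may assume $H\ge1$. A tilde hides factors polylogarithmic in $H,d,b,1/\varepsilon,1/\mu$ and $1/\delta$.

### 2.1 The Disagreement Coefficient with $K$ Bits of Advice

Given a pivot $h\in\mathcal C$, let $D_g=\{x:g(x)\ne h(x)\}$.

**Definition 1.** A *container family* for $B(h,r)$ is a family of subsets of $\mathcal X$ such that each $D_g$ with $g\in B(h,r)$ is contained in some member. Let $\theta_K(h,r)$ be the least $\theta\ge1$ for which there is a container family of at most $2^K$ sets, each of measure at most $\theta r$. With $K$ ranging over integers, put
$$\Gamma(\mu)=\sup\{(K+1)\,\theta_K(h,r):\ h\in\mathcal C,\ \mu\le r\le1,\ 0\le K\le H\}.$$

Here $\theta_0(h,r)=\max\{1,P(\mathrm{DIS}(B(h,r)))/r\}$ is the usual disagreement coefficient at radius $r$. The sequence $\theta_K$ is nonincreasing, and $\theta_H=1$. Therefore
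$$H+1\le\Gamma(\mu)\le(H+1)\sup_{h,\ r\ge\mu}\theta_0(h,r).\tag{1}$$
The word "container" is borrowed from Balogh et al. (2015) and Saxton and Thomason (2015).

### 2.2 Smooth Relative Regret Approximations

Let $\mathrm{reg}_h(g)=\mathrm{err}(g)-\mathrm{err}(h)$. Following ABE, call $f$ an *$(\varepsilon,\mu)$-SRRA* with respect to $h$ if
$$|f(g)-\mathrm{reg}_h(g)|\le\varepsilon\big(\mathrm{dist}(h,g)+\mu\big)\quad\text{for all }g\in\mathcal C.$$
Their algorithm repeatedly replaces the pivot by a minimizer of $f$. Their analysis tolerates an extra slack of $\mathrm{err}(h)$, which we will exploit.

**Lemma 2.** Let $\varepsilon\le1/9$. Suppose each iteration uses an $(\varepsilon,\mu+\mathrm{err}(h))$-SRRA with respect to the current pivot $h$. After $\lceil\log(1/(\varepsilon\mu))\rceil$ iterations, the pivot has error at most $(1+O(\varepsilon))\nu+O(\varepsilon\mu)$.

**Proof.** Let $h'$ minimize $f$, and let $h^*$ be optimal. Then
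$$\mathrm{err}(h')-\nu\le\varepsilon\big(\mathrm{dist}(h,h')+\mathrm{dist}(h,h^*)+2\mu+2\,\mathrm{err}(h)\big)\le\varepsilon\big(4\,\mathrm{err}(h)+\mathrm{err}(h')+\nu+2\mu\big).$$
This recursion has contraction factor $4\varepsilon/(1-\varepsilon)\le1/2$ and fixed point $((1+\varepsilon)\nu+2\varepsilon\mu)/(1-5\varepsilon)$. ∎

## 3 Small Containers Imply Efficient SRRAs

Fix $h$ and let $E=\{x:Y(x)\ne h(x)\}$. Since
$$\mathrm{reg}_h(g)=P(D_g)-2P(D_g\cap E),$$
it suffices to estimate the last term. We first locate the relevant part of $E$ using a few large containers. We then refine its location using more numerous, smaller ones. Spending queries on a small, adaptively isolated region is also the principle behind Hanneke (2025).

### 3.1 The Construction

We use the following consequence of Bernstein's inequality.

**(S)** Let $U$ be a known set with $P(U)\le a$. Let $\mathcal S$ be a known family with $P(S\cap E\cap U)\le v$ for all $S\in\mathcal S$, and let $0<\eta\le v$. Then $O(1+av\eta^{-2}\log(2|\mathcal S|/\delta))$ uniform queries from $U$ estimate all these measures to within $\eta$, with probability $1-\delta$.

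The next lemma selects containers in batches of decreasing size, in the manner of median elimination (Even-Dar et al., 2002).

**Lemma 3.** Let $0<\tau\le r\le a$, and suppose $P(U)\le a$ and $P(E\cap U)\le4r$. Let $\mathcal A$ be a finite family of sets. With $\widetilde O((a/\tau)\log(2|\mathcal A|))$ queries one can find a union $F$ of at most $16r/\tau$ members of $\mathcal A$ such that, with probability $1-\delta$,
$$P\big(A\cap E\cap(U\setminus F)\big)\le\tau\quad\text{for all }A\in\mathcal A.$$
The hidden factor is polylogarithmic in $r/\tau$ and $1/\delta$.

**Proof.** Let $2^L$ be the least power of two that is at least $8r/\tau$. Put $g_l=2^{L-l}$ and $\tau_l=\frac\tau2(1+l/L)$. Start with $F=\emptyset$, and call $w(S)=P(S\cap E\cap(U\setminus F))$ the current *weight* of $S$.

We maintain that after round $l$, every union of at most $g_l$ members has weight at most $g_l\tau_l$. This holds for $l=0$.

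In round $l=1,\dots,L$, use fresh queries to estimate the weights of all unions of at most $g_l$ members to within $\eta=g_l\tau/(2L)$. There are at most $|\mathcal A|^{g_l}$ nonempty such unions, each of weight at most $2g_l\tau$. By (S), the round costs $O(aL^2\tau^{-1}\log(2L|\mathcal A|/\delta))$ queries and fails with probability at most $\delta/L$.

Add to $F$ a union $S$ with the largest estimate. Let $S'$ be any union of at most $g_l$ members, and let $w$ denote weights before the update. The new weight of $S'$ is at most $2g_l\tau_{l-1}-w(S)$, by the invariant applied to $S\cup S'$. It is also at most $w(S)+2\eta$, by the choice of $S$. The average of these two bounds is $g_l\tau_{l-1}+\eta=g_l\tau_l$.

At the end $g_L=1$ and $\tau_L=\tau$, and fewer than $2^L\le16r/\tau$ members have been used. ∎

**Theorem 4.** For every $h$, an $(\varepsilon,\mu+\mathrm{err}(h))$-SRRA can be constructed with probability $1-\delta$ from $\widetilde O(\varepsilon^{-2}\Gamma(\mu))$ queries. The value of $\mathrm{err}(h)$ need not be known.

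**Proof.** We run three steps for each radius $r\in\{\mu,2\mu,4\mu,\dots\}\cap(0,1)$ and for $r=1$. There are polylogarithmically many sampling operations. We divide $\delta$ among them and assume that all succeed.

*Step 1: a test.* Let $U_0=\mathrm{DIS}(B(h,r))$. By Chernoff's bound, $\widetilde O(\theta_0)$ queries give a test that accepts if $P(E\cap U_0)\le r$ and rejects if $P(E\cap U_0)>4r$. If the test rejects, abandon this radius.

*Step 2: localization.* Put $K_0=0$ and $K_i=\min\{2K_{i-1}+1,H\}$, stopping at $K_J=H$. Thus $J=O(\log(H+1))$. Let $\mathcal A_i$ be a container family attaining $\theta_{K_i}(h,r)$.

For $i=1,\dots,J$, apply Lemma 3 to $U_{i-1}$ and $\mathcal A_i$ with $\tau=\varepsilon r/J$. Let $U_i$ be the intersection of $U_{i-1}$ with the returned union. Then
$$P(U_i)\le16J\varepsilon^{-1}\theta_{K_i}r.$$
Since $K_i+1\le2(K_{i-1}+1)$, the $i$th application costs
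$$\widetilde O\big(\varepsilon^{-2}\theta_{K_{i-1}}(K_i+1)\big)=\widetilde O(\varepsilon^{-2}\Gamma(\mu)).$$
For $g\in B(h,r)$, each application discards at most $\tau$ of the measure of $D_g\cap E$. Hence $P((D_g\cap E)\setminus U_J)\le\varepsilon r$.

*Step 3: estimation.* The members of $\mathcal A_J$ have measure at most $r$, and $P(U_J)\le16Jr/\varepsilon$. Let $M=\lceil\log(1/\varepsilon)\rceil$. For $l=0,\dots,M$, apply Lemma 3 to $U_J$ and $\mathcal A_J$ with $\tau=2^{-l}r$, obtaining $F_l$. This costs $\widetilde O(H/\varepsilon^2)$.

Put $Z_l=(U_J\cap F_l)\setminus\bigcup_{l'<l}F_{l'}$. For every $g\in B(h,r)$,
$$P(Z_l)\le2^{l+4}r,\qquad P(D_g\cap E\cap Z_l)\le2^{1-l}r.$$
Moreover, the part of $D_g\cap E\cap U_J$ outside all the $Z_l$ has measure at most $\varepsilon r$.

The product of the two displayed bounds is $32r^2$. So by (S), $\widetilde O(H/\varepsilon^2)$ queries estimate every $P(D_g\cap E\cap Z_l)$ to within $\varepsilon r/(M+1)$. Summing gives $P(D_g\cap E)$ to within $3\varepsilon r$, and hence $\mathrm{reg}_h(g)$ to within $6\varepsilon r$.

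Finally, define $f(g)$ using the smallest radius $r\ge\mathrm{dist}(h,g)$ that was not abandoned. No radius $r\ge\mathrm{err}(h)$ is abandoned, so the chosen radius is at most $2\max\{\mu,\mathrm{err}(h),\mathrm{dist}(h,g)\}$. Replacing $\varepsilon$ by $\varepsilon/12$ completes the proof. ∎

Together with Lemma 2, this gives a learner.

**Corollary 5.** With $\widetilde O(\varepsilon^{-2}\Gamma(\mu))$ queries and no knowledge of $\nu$, one can find, with probability $1-\delta$, an $h\in\mathcal C$ with $\mathrm{err}(h)\le(1+\varepsilon)\nu+\varepsilon\mu$.

## 4 Application #1: Arbitrary Classes of Rankings

### 4.1 Problem Definition

A *class of rankings* is a set $\mathcal R$ of linear orders on a feature space $\Omega$. We assume that, as classifiers of pairs, these orders have VC dimension at most $d<\infty$.

A *pool* is a finite set $V$ of $n$ items with known features $x_v\in\Omega$. Features may repeat, so pools can represent nonuniform distributions on $\Omega$. Each order in $\mathcal R$ induces a permutation of $V$, with items of equal features arranged in a fixed order. These permutations form $\mathcal C$.

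The instances are the $N=\binom n2$ pairs of items, and $Y$ is an arbitrary tournament. We write $\pi(v)$ for the position of $v$ in $\pi$. For a radius $r$ we put $R=rN$, the number of inversions allowed in $B(\pi,r)$. If $R<1$ the ball is trivial, so we assume $R\ge1$.

Let $Q(\mu)$ be the least query budget with which, on every pool and for every $Y$, a learner finds a permutation in $\mathcal C$ of error at most $2\nu+\mu$ with probability at least $2/3$. Define $Q_0(\mu)$ likewise under the promise $\nu=0$. All our lower bounds hold even if the learner may output any tournament.

We will use two elementary facts.

*Large pools can be subsampled.* Let $n_0=O((d+\log(1/\delta))/(\varepsilon\mu)^2)$. If $n>n_0$, draw $n_0$ items independently. Order copies of the same item by their index, both in the hypotheses and in the labels. The error of $\sigma\in\mathcal R$ on the new pool is then a U-statistic with mean $(1-1/n)\mathrm{err}(\sigma)$.

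With probability $1-\delta$, all these statistics are within $O(\sqrt{(d+\log(1/\delta))/n_0})$ of their means (Clémençon et al., 2008). So it suffices to learn on the new pool, and in upper bounds we assume $n\le n_0$. Factors of $\log n$ are then hidden by the tilde, and Sauer's lemma gives $H=O(d\log n)=\widetilde O(d)$.

*Displacements control disagreement.* The displacement $|\sigma(u)-\pi(u)|$ is at most the number of inversions involving $u$. So the displacements under any $\sigma\in B(\pi,r)$ sum to at most $2R$.

Conversely, suppose every $\sigma\in A$ displaces each $u$ by at most $\rho(u)$. An inverted pair satisfies $|\pi(u)-\pi(v)|\le2\max\{\rho(u),\rho(v)\}$. Charging the pair to the endpoint with the larger $\rho$ gives
$$|\mathrm{DIS}(A\cup\{\pi\})|\le4\sum_u\rho(u).\tag{2}$$

**Definition 6.** A *star* of size $t$ consists of orders $\pi,\sigma_1,\dots,\sigma_t\in\mathcal R$ and pairs $e_1,\dots,e_t$ of points of $\Omega$ such that, relative to $\pi$, the order $\sigma_i$ reverses $e_i$ and no $e_a$ with $a\ne i$.

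- The star is *centered* if all its pairs share a point.
- It is *rigid* if each $\sigma_i$ induces the same order as $\pi$ on the whole set $\bigcup_{a\ne i}e_a$.

Let $s_c$, $s_r$ and $s_{cr}$ be the suprema of the sizes of stars that are centered, rigid, and both.

Unrestricted stars are those of Hanneke and Yang (2015). Clearly $s_{cr}\le\min\{s_c,s_r\}$. A star formed by items and permutations in $\mathcal C$ maps to a star in $\Omega$ of the same size and type, because a reversed pair must have distinct features.

**Theorem 7.** For every class of rankings of finite VC dimension, exactly one of the following holds as $\mu\to0$. Constants may depend on the class.

1. $s_c<\infty$ and $s_r<\infty$. Then $Q_0(\mu)$ and $Q(\mu)$ are at most $\mathrm{polylog}(1/\mu)$.
2. $s_c=\infty$ and $s_r<\infty$. Then $Q_0(\mu)=O(\log(1/\mu))$ and $Q(\mu)=\widetilde\Theta(\mu^{-1/2})$.
3. $s_r=\infty$ and $s_{cr}<\infty$. Then both are $\widetilde\Theta(\mu^{-1/2})$.
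4. $s_{cr}=\infty$. Then both are $\widetilde\Theta(\mu^{-1})$.

### 4.2 Upper Bounds

**Proposition 8.** On every pool, $\theta_0(\pi,r)=O((s_{cr}+1)/\sqrt r)$.

**Proof.** Put $s=s_{cr}$ and $g=\lceil\sqrt{6R}\rceil$. Fix a position $t$. Say that an item $u$ *crosses* if $\pi(u)>t$ and some $\sigma_u\in B(\pi,r)$ has $\sigma_u(u)\le t$. We claim that at most $(2s+3)g$ items cross.

Suppose otherwise. Let $G_0$ consist of the items in positions $t+g+1,\dots,t+2g$. Among the crossing items after $G_0$, choose sets $G_1,\dots,G_{2s+1}$ of size $g$, each entirely before the next in $\pi$. Draw $v_a\in G_a$ uniformly and independently.

Call an index $i\ge1$ *good* if $\sigma_{v_i}$ agrees with $\pi$ on $\{v_a:a\ne i\}$ and $\sigma_{v_i}(v_0)>t$. Condition on $v_i$.

- The first requirement fails only if two consecutive members of $\{v_a:a\ne i\}$ form an inversion of $\sigma_{v_i}$. Each of its at most $R$ inversions is drawn with probability at most $1/g^2$.
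- The second requirement fails only if $v_0$ is displaced by more than $g$. At most $2R/g$ items are, so this has probability at most $2R/g^2$.

Thus $i$ is good with probability at least $1-3R/g^2\ge1/2$, and some outcome has at least $s+1$ good indices. For these indices, the pairs $\{v_0,v_i\}$ and the permutations $\sigma_{v_i}$ form a centered rigid star. This contradiction proves the claim.

The same bound holds for crossings in the other direction. Let $\rho(u)$ be the largest displacement of $u$ over the ball. Summing over $t$ gives $\sum_u\rho(u)\le2n(2s+3)g$. By (2), the disagreement region has $O((s+1)n\sqrt R)$ pairs. Divide by $R$ and use $R\ge rn^2/4$. ∎

Without the product structure, infinite star number alone would rule out a polylogarithmic rate. The next proposition shows that for ranking, only centered stars and rigid stars do.

**Proposition 9.** Suppose $s_c$ and $s_r$ are finite, and let $s=2s_r(s_c+1)$. On every pool, $\theta_0(\pi,r)=O((s+1)^3\log(2/r))$.

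**Proof.** Call a list of ordered pairs $(u_i,v_i)$ and permutations $\sigma_i$ *half-rigid* if each $\sigma_i$ reverses $\{u_i,v_i\}$ but reverses neither $\{u_a,u_b\}$ nor $\{u_a,v_b\}$ for any $a,b\ne i$, including $a=b$.

*A half-rigid list has length at most $s$.* At least half of its pairs have the same orientation in $\pi$. Keep those, and assume by symmetry that $u_i$ precedes $v_i$. Consider the closed intervals $[u_i,v_i]$ of $\pi$.

Fix $b$. If $i\ne b$ and $u_b\in[u_i,v_i]$, then $\sigma_i$ reverses one of $\{u_i,u_b\}$ and $\{u_b,v_i\}$. Call that pair $e_i$. By half-rigidity these pairs form a star centered at $u_b$. So $u_b$ lies in at most $s_c+1$ intervals.

Pairwise intersecting intervals all contain the latest of their left endpoints. Hence the interval graph has clique number at most $s_c+1$, and it can be colored with that many colors. In one color class, after renumbering, $\pi$ arranges the endpoints as $u_1,v_1,u_2,v_2,\dots$.

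If pair $i$ is deleted from this sequence, $\sigma_i$ preserves every two consecutive entries, and hence the whole sequence. Each color class is therefore a rigid star, and the list has length at most $2(s_c+1)s_r=s$.

*A large disagreement region would contain a longer list.* View $W=\mathrm{DIS}(B(\pi,r))$ as a graph on $V$. For each edge, fix a permutation in the ball that reverses it. Write each edge as $(u,v)$ with $\deg u\le\deg v$.

At most $rn^2/2\le2R$ edges have $\deg v<rn$. Split the others into at most $L=\log(2/r)$ classes $W_D$, according to $\deg v\in[D,2D)$ for $D=rn,2rn,4rn,\dots$. Let $n_D$ count the items with degree in $[D,2D)$, so that $\sum_DDn_D\le2|W|$.

Within $W_D$, any item occurs as a first endpoint at most $n_D$ times, and it occurs fewer than $2D$ times in total. Also $|W_D|\le2Dn_D$.

Draw $s+1$ independent uniform edges $(u_i,v_i)$ from a nonempty $W_D$, and let $\sigma_i$ be their permutations. Condition on the $i$th edge and take $a,b\ne i$. If $a\ne b$, each of $\{u_a,u_b\}$ and $\{u_a,v_b\}$ equals a given pair with probability at most $4Dn_D/|W_D|^2$. If $a=b$, the probability is at most $1/|W_D|$, which is smaller still.

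Each $\sigma_i$ has at most $R$ inversions. So the list fails to be half-rigid with probability at most $8(s+1)^3RDn_D/|W_D|^2$. It always fails, so
$$|W_D|^2\le8(s+1)^3R\,Dn_D.$$
By Cauchy–Schwarz, $|W|\le2R+4\sqrt{(s+1)^3RL|W|}$. Hence $|W|=O((s+1)^3RL)$. ∎

Propositions 8 and 9, the trivial bound $\theta_0\le1/r$, inequality (1) and Corollary 5 give all the upper bounds on $Q$ in Theorem 7. These also bound $Q_0$. The remaining upper bound follows from the inference argument of KLMZ, applied to pairs.

**Proposition 10.** If $s_r<\infty$, then $Q_0(\mu)=O(\log(1/\mu))$.

**Proof.** In each round, draw $2s_r$ independent pairs from the disagreement region of the current version space, and sort all their endpoints. Imagine drawing one more pair.

Among the $2s_r+1$ pairs, consider those whose order is not determined, within $\mathcal C$, by the true order on the endpoints of the others. They form a rigid star, so there are at most $s_r$ of them. By exchangeability, the extra pair remains undetermined with probability less than $1/2$.

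The expected measure of the region therefore halves in each round. After $\lceil\log(3/\mu)\rceil$ rounds it is at most $\mu$ with probability at least $2/3$. Output any consistent permutation. ∎

### 4.3 Lower Bounds

Suppose that labelings $Y_0,\dots,Y_t$ and disjoint sets of items $S_1,\dots,S_t$ have two properties:

- $Y_i$ differs from $Y_0$ only on pairs meeting $S_i$;
- no output is acceptable for both $Y_0$ and $Y_i$.

A learner making $Q$ queries on $Y_0$ touches some $S_i$ with probability at most $2Q/t$. Unless it does, its runs on $Y_0$ and $Y_i$ coincide. Thus $2/3+(2/3-2Q/t)\le1$, so $Q\ge t/6$.

In each construction below we start from a star of size $t$ and let $Y_0$ be induced by its order $\pi$. The second property holds whenever $\mathrm{dist}(Y_0,Y_i)>2\nu_i+2\mu$, where $\nu_i$ is the optimal error for $Y_i$.

*Rigid stars.* Take one item for each endpoint, so that $N<2t^2$. Let $Y_i$ be induced by $\sigma_i$, and let $S_i$ consist of the endpoints of $e_i$ that belong to no other pair. Then $\nu_i=0$ and $\mathrm{dist}(Y_0,Y_i)>1/(2t^2)$. Taking $t=\lfloor1/(2\sqrt\mu)\rfloor$ shows that $s_r=\infty$ implies $Q_0(\mu)=\Omega(\mu^{-1/2})$.

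*Centered stars.* Write $e_i=\{v_0,v_i\}$. Take $4t^2$ copies of $v_0$ and one copy of each other $v_i$, so that $N<25t^4/2$. Obtain $Y_i$ from $Y_0$ by reversing all pairs between $v_i$ and the copies of $v_0$, and put $S_i=\{v_i\}$.

The order $\sigma_i$ errs on $Y_i$ only within $\{v_1,\dots,v_t\}$. Hence
$$\mathrm{dist}(Y_0,Y_i)-2\nu_i\ge\frac{4t^2-t^2}{N}>\frac6{25t^2}.$$
Taking $t=\lfloor1/(3\sqrt\mu)\rfloor$ shows that $s_c=\infty$ implies $Q(\mu)=\Omega(\mu^{-1/2})$.

*Centered rigid stars.* Take $t$ copies of $v_0$ and one copy of each other $v_i$. Let $Y_i$ be induced by $\sigma_i$, and put $S_i=\{v_i\}$. Then $\nu_i=0$ and $\mathrm{dist}(Y_0,Y_i)\ge t/N>1/(2t)$. Taking $t=\lfloor1/(4\mu)\rfloor$ shows that $s_{cr}=\infty$ implies $Q_0(\mu)=\Omega(1/\mu)$.

This completes the proof of Theorem 7. ∎

## 5 Application #2: Linear Ranking with $b$-Bit Features

### 5.1 Problem Definition

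Let $\Omega=\{0,\dots,2^b-1\}^d$. Let $\mathcal R$ consist of the orders by increasing score $\langle w,x\rangle$, for all $w\in\mathbb R^d$ that create no ties on $\Omega$. The VC dimension is at most $d$. There is no margin assumption, and no restriction on the precision of $w$.

**Theorem 11.** Put
$$\Phi=\min\{n,\ d/\mu,\ b\,d^{3/2}/\sqrt\mu\}.$$

(a) On every pool of at most $n$ items and for every $Y$, $\widetilde O(\varepsilon^{-2}\Phi)$ queries suffice to find, with probability $1-\delta$, a linear ranking of error at most $(1+\varepsilon)\nu+\varepsilon\mu$.

(b) Suppose $d\ge3$, $n\ge18$, $\mu\le1/2000$ and $db\ge180\log n$. On some pool of at most $n$ items, error $2\nu+\mu$ with probability $2/3$ requires $\widetilde\Omega(\Phi)$ queries. This holds even if the features are distinct and $Y$ is transitive.

Up to its constant, the condition on $db$ says only that $\Omega$ has room for $n$ distinct vectors.

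### 5.2 What the Disagreement Coefficient Gives

For a sequence $B=(v_0,\dots,v_l)$ of items, let $\mathrm{cone}(B)$ be the set of items $u$ for which $x_u-x_{v_0}$ is a nonnegative combination of the differences $x_{v_a}-x_{v_{a-1}}$. It contains $B$, and it grows when $B$ is extended. If scores are nondecreasing along $B$, every item of $\mathrm{cone}(B)$ scores at least as much as $v_0$.

The following lemma and its proof are from KLMZ.

**Lemma 12.** There is a $k=O(d(b+\log d))$ with $k>d$ such that every sequence $v_0,\dots,v_k$ has an index $i\ge1$ with $v_i\in\mathrm{cone}(v_0,\dots,v_{i-1})$.

**Proof.** Choose $k$ with $2^k>(2k2^b+1)^d$, and let $\Delta_a=x_{v_a}-x_{v_{a-1}}$. Two subset sums of $\Delta_1,\dots,\Delta_k$ coincide. So $\sum_{a\le i}\gamma_a\Delta_a=0$ for some $i$ and some $\gamma_a\in\{-1,0,1\}$ with $\gamma_i=-1$. Adding this to $x_{v_i}-x_{v_0}=\sum_{a\le i}\Delta_a$ gives $x_{v_i}-x_{v_0}=\sum_{a<i}(1+\gamma_a)\Delta_a$. ∎

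Consider a centered rigid star with $k$ leaves on one side of its center. List the center first and then these leaves, moving away from it in $\pi$. Lemma 12 gives a leaf whose pair cannot be reversed while the earlier points keep their order, a contradiction. Hence $s_{cr}<2k$, and Proposition 8 yields
$$\theta_0(\pi,r)=O(k/\sqrt r).\tag{3}$$
Through (1), this gives $\widetilde O(bd^2/\sqrt\mu)$ queries for constant $\varepsilon$. That exceeds the optimum by a factor of $\sqrt d$, which containers will remove.

### 5.3 A Better SRRA for Linear Ranking

We describe a permutation by its restriction to a random set of items. The description is short because the restriction has few inversions, and it nearly determines the permutation. For $T\subseteq V$, let $[\sigma]_T$ be the set of permutations in $\mathcal C$ that order $T$ as $\sigma$ does.

**Lemma 13.** Include each item in $T$ independently with probability $p$. With probability at least $3/4$, the set $T$ is *good*, meaning that $|T|\le8pn$ and
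$$|\mathrm{DIS}([\sigma]_T)|=O(nk\log n/p)\quad\text{for every }\sigma\in\mathcal C.$$

**Proof.** Let $\mathcal F$ consist of all sets $I$ and $I\setminus\mathrm{cone}(B)$, where $I$ is an interval of some $\sigma\in\mathcal C$ and $B$ is a sequence of at most $k$ items. Then $\log|\mathcal F|=O(k\log n)$. By Chernoff's and Markov's inequalities, with probability at least $3/4$ we have $|T|\le8pn$ and
$$|A|\le2|A\cap T|/p+\lambda\quad\text{for all }A\in\mathcal F,\tag{4}$$
where $\lambda=\Theta(k\log n/p)$.

Fix $\sigma$ and write $W=\mathrm{DIS}([\sigma]_T)$. For $t\in T$, let $I$ be the set of items after $t$ in $\sigma$. Start with $B=(t)$, scan $I\cap T$ in the order of $\sigma$, and append each item that is not yet in $\mathrm{cone}(B)$. By Lemma 12, $B$ ends with at most $k$ items.

The set $I\setminus\mathrm{cone}(B)$ misses $T$, so by (4) it has at most $\lambda$ items. Every member of $[\sigma]_T$ orders $B$ increasingly, so it places all of $I\cap\mathrm{cone}(B)$ after $t$. (Equal scores mean equal features, and then the order is fixed.) The same argument applies to the items before $t$. Thus $t$ belongs to at most $2\lambda$ pairs of $W$.

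Let $c(u)$ count the $t\in T$ with $\{u,t\}\in W$, so that $\sum_uc(u)\le2\lambda|T|$. Take $\{u,v\}\in W$ with $c(u)\ge c(v)$. By transitivity, every $t\in T$ between $u$ and $v$ in $\sigma$ is counted in $c(u)$ or in $c(v)$. By (4), at most $4c(u)/p+\lambda$ items lie between $u$ and $v$. Charging the pair to $u$ gives
$$|W|\le\sum_u2\big(4c(u)/p+\lambda+1\big)=O(n\lambda).\qquad∎$$

**Proof of Theorem 11(a).** By Corollary 5, it suffices to bound $(K+1)\theta_K(\pi,r)$ in three ways, for $r\ge\mu$ and $K\le H=O(\min\{d,n\}\log n)$.

*The term $d/\mu$.* This follows from $\theta_K\le1/r$.

*The term $n$.* Let $j=\lfloor K/(3\log n)\rfloor$. A permutation in $B(\pi,r)$ displaces at most $j$ items by more than $2R/(j+1)$. Group the permutations by the identities and positions of these items. There are at most $(n^2+1)^j\le2^K$ groups. By (2), each group has a container with at most $4(2Rn/(j+1)+2R)$ pairs. Hence $(K+1)\theta_K=O(n\log n)$.

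*The term $bd^{3/2}/\sqrt\mu$.* If $K<4\log n$, use (3). Otherwise put
$$j=\lfloor K/\log n\rfloor-2\ \ge\ \frac K{4\log n},\qquad p=\min\Big\{1,\sqrt{j/(4R)}\Big\}.$$
For each $\sigma\in B(\pi,r)$, the expected number of its inversions inside $T$ is at most $p^2R\le j/4$. So with probability at least $1/2$, the set $T$ is good and contains at most $j$ inversions of $\sigma$.

Repeatedly choose a good set that serves at least half of the remaining permutations in this sense. This produces at most $H+1\le n^2$ good sets that together serve the whole ball.

An ordering of $T$ with at most $j$ inversions arises from $\pi$ by at most $j$ adjacent transpositions, so there are at most $n^j$ such orderings. The ball is therefore covered by at most $n^{j+2}\le2^K$ classes $[\sigma]_T$, with $T$ good and $\sigma\in B(\pi,r)$.

Use $D_\sigma\cup\mathrm{DIS}([\sigma]_T)$ as the container of such a class. If $p=1$, the second set is empty. Otherwise Lemma 13 applies. In both cases,
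$$\theta_K\le1+O\Big(\frac{nk\log n}{\sqrt{jR}}\Big)=1+O\Big(\frac{k\log^{3/2}n}{\sqrt{Kr}}\Big).$$
Since $K=O(d\log n)$, we obtain $(K+1)\theta_K=O(k\sqrt{d/r}\,\log^2n)$. ∎

### 5.4 A Matching Lower Bound

We hide $\Theta(d)$ special items, each of which jumps over many others. The best linear ranking produces these jumps at the price of scrambling a short stretch around each special item's original position. The labels omit the scrambling, which would otherwise reveal where the special items are.

**Proof of Theorem 11(b).** Replace $n$ by $\min\{n,\lceil d/\mu\rceil\}$. This preserves $\Phi$ and lets the tilde hide $\log n$.

*The pool.* We will choose positive integers $q,\ell,L$ and $t\ge9$. Put $\kappa=q\ell$ and $M=n^{10}$. The pool has $n'=2t\kappa L\le n$ items, divided into $t$ blocks.

Each block consists of $\kappa L$ *base items* and $\kappa$ *shelves* of $L$ items. The shelves are indexed by $(i,l)\in[q]\times[\ell]$. Shelf $(i,l)$ has *color* $i$ and *level* $y=(i-1)\ell+l$. In block $\beta$, its $a$th item has the *address*
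$$\tau=\big((\beta-1)\ell+l\big)n^3+a\le n^4.$$
Addresses are distinct within each color.

The features form $q$ triples of coordinates, which are zero except as follows.

- The shelf item above has $M^la\,(1,\tau,\tau^2)$ in triple $i$.
- The $a$th base item has $(0,0,a)$ in triple $1$.
- Every item of block $\beta$ has $\beta M^{\ell+1}$ added to the last coordinate of triple $q$.

The feature vectors are distinct, and all coordinates are below $M^{\ell+2}$.

*The rankings.* Choose one *special* item of each color $i$, with address $z_i$. Let the $i$th triple of $w_z$ be $M^{(i-1)\ell}(2z_i^2-1,\,-4z_i,\,2)$. An item of block $\beta$ then scores $2\beta M^{\kappa+1}$ plus a local term. For a base item this term is $2a$, and for a shelf item it is
$$M^y\,a\,\big(2(\tau-z_i)^2-1\big).$$
The latter has absolute value in $[M^y,M^{y+1})$, and it is negative exactly for the special items.

So the blocks appear in order. Each block lists its special items by decreasing level, then its base items, and then its shelves by increasing level.

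On a shelf with no special item, $|\tau-z_i|\ge n^3/2$. Passing from $a$ to $a+1$ multiplies the local term by at least $(1+1/n)(1-8/n^3)>1$, so such a shelf is ordered by $a$. Perturb $w_z$ to remove any ties, and call the resulting permutation $\sigma_z$.

Obtain the linear order $Y_z$ from $\sigma_z$ by sorting the nonspecial items of every shelf by $a$. The two orders differ only inside $q$ shelves. Thus $\nu N\le qL^2/2$, and $\nu=0$ if $L=1$. We will ensure that
$$\big(L=1\ \text{ or }\ L\le\kappa/12\big)\qquad\text{and}\qquad24\mu t^2\ell L\le1.\tag{5}$$
These conditions give $(2\nu+\mu)N<q\kappa L/6$.

*Few queries leave many errors.* Choose the special items uniformly and independently. Each color has $S=t\ell L\ge9$ items. With each query, tell the learner which of the two items are special; this determines the answer.

Suppose the learner makes at most $n'/400$ queries, so that it touches at most $qS/100$ items. Call a shelf item *flagged* if the output places it before at least half the base items of its block. Call a color *solved* if its special item is its only flagged item. A color can be solved in three ways.

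- More than $S/10$ of its items are touched. This holds for at most $q/10$ colors.
- Its special item is among the first $\lfloor S/10\rfloor$ touched items of that color. This has probability at most $1/10$.
- Neither of these occurs. Given the transcript, the special item is then uniform among at least $0.9S>8$ items, so the color is solved with probability less than $1/8$.

The expected number of solved colors is therefore less than $q/3$. With probability greater than $1/2$, at least $q/3$ colors are unsolved. Each of them contributes at least $\kappa L/2$ wrong pairs involving base items, for a total of at least $q\kappa L/6$. Hence $\Omega(n')$ queries are necessary.

*The parameters.* First suppose $b\ge30\log n$. Let $q=\min\{\lfloor d/3\rfloor,\lfloor n/18\rfloor\}$. Successively choose $\ell_0$, $L_0$ and $m$ to be the largest powers of two satisfying
$$10(\ell_0+2)\log n\le b,\qquad L_0\le\max\{1,q\ell_0/12\},\qquad m\le\min\Big\{\ell_0L_0,\ \frac1{2000\mu},\ \frac n{18q}\Big\}.$$
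Set
$$\ell=\min\{m,\ell_0\},\qquad L=m/\ell,\qquad t=\Big\lfloor\min\Big\{(24\mu m)^{-1/2},\ \frac n{2qm}\Big\}\Big\rfloor.$$
Then $t\ge9$, $n'=2tqm\le n$, condition (5) holds, and the features fit in $b$ bits. Using $\sqrt{nq/\mu}\ge\min\{n,q/\mu\}$, we get
$$n'=\Omega\big(\min\{n,\ q\sqrt{m/\mu}\}\big)=\Omega\big(\min\{n,\ q/\mu,\ q\sqrt{\ell_0L_0/\mu}\}\big).\tag{6}$$
If $q=\lfloor n/18\rfloor$, then $n'=\Omega(n)$. Otherwise $q=\Omega(d)$, $\ell_0=\Omega(b/\log n)$ and $L_0=\Omega(q\ell_0)$. In both cases $n'=\widetilde\Omega(\Phi)$.

Finally, suppose $b<30\log n$, and let $g=\lceil30\log n/b\rceil$. Use the construction with $\lfloor d/g\rfloor\ge3$ coordinates of $gb$ bits, and split each coordinate into $g$ digits of $b$ bits. The scores remain linear in the digits. Since $g=O(\log n)$, only a polylogarithmic factor is lost. ∎

## 6 Additional Results

### 6.1 All Four Cases Occur

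In these examples, points are ordered by increasing score, and ties are broken by a fixed order that is the usual one on $\mathbb R$. The classes are semialgebraic, so their VC dimensions are finite.

We need one observation. Suppose that each order ranks the reals by a score that strictly decreases up to a point $c$ and strictly increases after it. Then the middle one of three reals is never ranked last among them. We claim that a centered rigid star has at most $12$ real leaves.

Among $13$ leaves, four lie on the same side of the point $c$ of $\pi$, and also on the same side of the center in $\pi$. Name them $x_1\prec x_2\prec x_3\prec x_4$ according to $\pi$. They are monotone along the line. The order assigned to $x_3$ keeps $x_1\prec x_2$, which forces $x_2\prec x_3\prec x_4$. Since $x_2$ and $x_4$ stay on their side of the center, so does $x_3$, a contradiction.

*Case 1: scores $|x-c|$.* The order of each pair is a threshold function of $c$, so every star has size at most $2$.

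*Case 2: the same, with an extra point $*$ of arbitrary score.* Let $\pi$ put $*$ first, and let $\sigma_i$ put only $x_i$ before $*$ among $x_1,\dots,x_t$. This shows $s_c=\infty$. A rigid star has at most $2$ pairs of reals and at most $12$ pairs containing $*$, so $s_r\le14$.

*Case 3: scores $\max\{c-x,\ \alpha(x-c)\}$ with $\alpha>0$.* The observation gives $s_{cr}\le12$. For a rigid star of size $t$, take $e_a=\{-a,\ a+\eta a^2\}$ for $a\in[t]$, and let $\pi$ have $c=0$ and $\alpha=1$. Define $\sigma_i$ by
$$1/\alpha=1+2\eta i,\qquad c(1+1/\alpha)=\eta(1/2-i^2).$$
It reverses $e_a$ exactly when $(a-i)^2<1/2$. For small $\eta>0$, it reverses no other pair of these points.

*Case 4: polynomial scores of degree at most $3$.* Take $v_a=4^a$ for $0\le a\le t$, and let $\pi$ have score $x$. For $i\ge1$, the score $x(x-v_i)^2$ moves $v_i$ to the front and keeps the other points in order. So $s_{cr}=\infty$. The map $x\mapsto(x,x^2,x^3)$ gives the same conclusion for linear ranking in $\mathbb R^3$. In particular, Theorem 11(a) needs its dependence on precision.

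### 6.2 Linear Ranking without Noise

**Theorem 14.** Under the assumptions of Theorem 11(b) and the promise $\nu=0$, the worst-case query complexity of reaching error $\mu$ is
$$\widetilde\Theta\big(\min\{n,\ d/\mu,\ d\sqrt{b/\mu}\}\big).$$

**Proof.** For the lower bound, take $L_0=1$ in Section 5.4. Then $\nu=0$, and (6) gives the claim.

For the upper bound, sorting gives the first term and uniform sampling gives the second. For the third, let $m=\sqrt{kd/\mu}$, which we may assume is less than $n$. Choose a good set $T$ for $p=m/n$; goodness does not depend on the labels. Sort $T$ with $\widetilde O(m)$ queries.

By Lemma 13, the remaining version space has a disagreement region of measure $a=\widetilde O(k/m)$. By a union bound, $O(1+aH/\mu)$ random pairs from this region eliminate every permutation of error above $\mu$, with probability at least $2/3$. The total is $\widetilde O(m+kd/(m\mu))=\widetilde O(d\sqrt{b/\mu})$. ∎

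Thus, where the square-root terms govern, adversarial noise costs a factor of $\widetilde\Theta(\sqrt{db})$.

## 7 Conclusions and Future Work

The pair structure of ranking adds exactly one rate, $\mu^{-1/2}$, to the two known for classification. Linear ranking with finite precision has this rate in the worst case, and an SRRA built from containers attains its optimal dependence on dimension and precision.

Our lower bounds concern constant $\varepsilon$, and we have not determined the optimal joint dependence on $\varepsilon$ and the other parameters. We also do not know whether Theorem 11(a) has a computationally efficient counterpart with a weaker approximation factor. Finally, it is natural to ask which rates occur for relations on triples and larger tuples.
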